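\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}
\title{Convergence of gradient descent for neural networks\\ from almost every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chatterjee proved that a feedforward network of fixed width and depth, trained on linearly independent inputs, reaches zero loss from a special initialization with positive hidden weights and large output weights. He also proved that Gaussian initialization succeeds with positive probability. We study when the conditions on the initialization can be removed, for smooth activations whose slopes lie between two positive constants. Consider a network with one hidden layer of any width, or more generally a network of any depth whose later layers have one unit each. We prove that every gradient flow trajectory converges, and that outside a closed null set of initializations, gradient flow and small-step gradient descent reach zero loss at a linear rate. For arbitrary widths, the same holds for almost every initialization in which the units within each later layer are identical, with no condition on signs or scale. The restriction on the architecture is close to necessary: almost sure convergence can fail whenever the second layer is wider than the first, or some layer after the second has more than one unit. It can also fail for $\tanh$.
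\end{abstract}

\section{Two criteria for gradient descent}
\subsection{Background}
Let $F:\rr^p\to[0,\infty)$ be a $C^2$ function. We are concerned with gradient flow and gradient descent,
\[
\dot w(t)=-\nabla F(w(t))\qquad\text{and}\qquad w_{k+1}=w_k-\eta\nabla F(w_k),
\]
started from a point $w_0$. The flow exists for all $t\ge0$, because $|w(t)-w_0|^2\le tF(w_0)$.

Chatterjee \cite[Theorems 1.1 and 1.2]{chatterjee} proved the following. Suppose that the Polyak--{\L}ojasiewicz (PL) inequality $|\nabla F|^2\ge\alpha F$ holds on the closed ball $B(w_0,r)$, and that
\begin{equation}\label{ball}
\rho:=\sqrt{4F(w_0)/(\alpha r^2)}<1.
\end{equation}
Then the flow converges to a zero $w^*$ of $F$ in that ball, with $|w(t)-w^*|\le re^{-\alpha t/2}$ and $F(w(t))\le e^{-\alpha t}F(w_0)$. If $0<\ep<1-\rho$, the same holds for gradient descent with $t$ replaced by $(1-\ep)\eta k$, provided that $\eta$ is below a threshold depending only on $p,r,\ep$ and bounds for the first two derivatives of $F$ on $B(w_0,2r)$. Related criteria appear in \cite{oymak,liu}, and extensions to stochastic algorithms and metric spaces in \cite{anlu,dello}.

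Condition \eqref{ball} requires the initial loss to be small compared with the PL constant nearby. For a neural network of fixed size, this is a strong restriction on $w_0$. A trajectory from an arbitrary starting point may escape to infinity, or it may stop at a saddle point whose Hessian has no negative eigenvalue. Our main result, Theorem~\ref{deepthm}, overcomes both obstacles for a class of nonlinear networks of every depth. This section states the general tools.

\subsection{Main results}
Call $w^*$ a \emph{regular zero} if $F(w^*)=0$ and a PL inequality with a positive constant holds near $w^*$. Call $w_0$ \emph{good} if the flow from $w_0$ converges to a regular zero. The first criterion lets the PL constant decay with the distance from the starting point.

\begin{thm}\label{radial}
Let $F(w_0)>0$, and let $\alpha:[0,r]\to(0,\infty)$ be continuous and nonincreasing. Suppose that $|\nabla F(w)|^2\ge\alpha(|w-w_0|)F(w)$ for all $w\in B(w_0,r)$ with $F(w)\le F(w_0)$. If
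\[
2\sqrt{F(w_0)}<\int_0^r\sqrt{\alpha(s)}\,ds,
\]
then $w_0$ is good, its trajectory has length less than $r$, and $F(w(t))\le e^{-\alpha(r)t}F(w_0)$.
\end{thm}

For constant $\alpha$, the hypothesis is \eqref{ball}. We will use it with $\alpha(s)$ of order $s^{-2}$, in which case the integral diverges as $r\to\infty$. The proof, in \S\ref{radialproof}, is the usual trapping argument. The integral condition goes back to Hadamard's global inverse function theorem \cite{hadamard}, and nonuniform {\L}ojasiewicz inequalities have been used for networks in \cite{robin}.

The second criterion concerns degenerate saddle points. It is proved in \S\ref{saddleproof}. Throughout, ``null'' refers to Lebesgue measure.

\begin{thm}\label{saddle}
Let $P$ be a homogeneous polynomial of degree $K\ge3$ on $\rr^q$, $q\ge1$, such that
\begin{enumerate}
\item[\rm(i)] $|P|^{K-1}\le C|\nabla P|^K$ for some constant $C$; and
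\item[\rm(ii)] $\nabla^2P$ has a negative eigenvalue at each point where $P>0$.
\end{enumerate}
Suppose that an open subset of $\rr^p$ has $C^\infty$ coordinates $(m,z,\zeta)\in\rr\times\rr^q\times\rr^{p-q-1}$ in which
\[
F=F_*+m^2+P(z)
\]
for a constant $F_*$. Then the set of $w_0$ whose flow converges to a point of $Z:=\{m=0,\ z=0\}$ is null.
\end{thm}

The coordinates need not be orthogonal. The Hessian of $F$ on $Z$ is positive semidefinite, so the strict saddle theorem of Lee et al.\ \cite{lee} does not apply. The closest result is that of Achour, Hryniewicz and Westdickenberg \cite{achour}, who treat degenerate saddles by rescaling around them. We rescale too. Their hypothesis, however, concerns the first nonconstant Taylor term, and it fails here because that term is a square.

Lastly, it is enough to study the flow, by the following consequence of Chatterjee's criterion. Its proof is also in \S\ref{radialproof}.

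\begin{lmm}\label{descent}
The set of good points is open. For each compact set of good points, there are $\eta_0,c,C>0$ such that for every $w_0$ in that set and every $0<\eta\le\eta_0$, gradient flow and gradient descent converge to zeros $w(\infty)$ and $w_\infty$ of $F$, with
\[
|w(t)-w(\infty)|+F(w(t))\le Ce^{-ct},\qquad |w_k-w_\infty|+F(w_k)\le Ce^{-c\eta k}.
\]
\end{lmm}

\subsection{How the criteria apply to neural networks}
Let $V$ be the loss of the best constant predictor. For the networks in Theorem~\ref{deepthm}, the proof has three steps.

First, a network with loss below $V$ is not constant. This forces a PL constant of order at least $|w|^{-2}$, and Theorem~\ref{radial} applies.

Second, a trajectory whose loss never drops below $V$ has finite length. For linear and homogeneous activations, one can control the weights by conservation laws, but these are unavailable here. We show instead that the excess of the loss over $V$ decays exponentially in the distance travelled. This decay absorbs the polynomial factor in a global {\L}ojasiewicz inequality.

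Third, the limit of such a trajectory is either a strict saddle or a saddle of the form in Theorem~\ref{saddle}.

\section{Application to deep neural networks}
\subsection{Feedforward networks}
We use the model of \cite{chatterjee}. Fix a depth $L\ge2$, an input dimension $d_0=d$, and widths $d_1,\dots,d_L$ with $d_L=1$. The parameter is $w=(W_1,b_1,\dots,W_L,b_L)\in\rr^p$, where $W_\ell$ is a $d_\ell\times d_{\ell-1}$ matrix and $b_\ell\in\rr^{d_\ell}$. Given inputs $x_1,\dots,x_n\in\rr^d$, put
\[
h_{0,i}:=x_i,\qquad g_{\ell,i}:=W_\ell h_{\ell-1,i}+b_\ell,\qquad h_{\ell,i}:=\sigma_\ell(g_{\ell,i}),
\]
where $\sigma_\ell:\rr\to\rr$ is applied to each coordinate and $\sigma_L$ is the identity. The outputs are $f_i:=g_{L,i}$. For labels $y_1,\dots,y_n\in\rr$, the objective is
\[
S(w):=\frac1n\sum_{i=1}^n(f_i-y_i)^2.
\]
All weights and biases are trained, and $|\cdot|$ denotes the Euclidean (Frobenius) norm.

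We call the activations \emph{admissible} if they are $C^2$ and satisfy
\[
0<C_1\le\sigma_\ell'\le C_2<\infty\qquad(1\le\ell\le L-1),
\]
and if, when $L\ge3$, they are also $C^\infty$ with bounded second derivatives. The slope condition is the one in \cite[Theorem 2.8]{chatterjee}. The smooth leaky ReLU used in that paper is admissible at every depth.

\subsection{The data}
Throughout this section, \emph{the inputs are affinely independent and the labels are not all equal}. With $\tilde x_i:=(x_i,1)$ and $\bar y:=n^{-1}\sum_iy_i$, this means that
\[
\lambda:=\frac1n\lambda_{\min}\bigl((\tilde x_i\cdot\tilde x_j)_{i,j}\bigr)>0\qquad\text{and}\qquad V:=\frac1n\sum_{i=1}^n(y_i-\bar y)^2>0.
\]
Affine independence is slightly weaker than the linear independence assumed in \cite{chatterjee}. It is needed if all labels are to be fitted, since the identity is an admissible activation.

\subsection{Results for feedforward networks}
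The closest earlier work is \cite{chatterjee}. Its Theorem 2.1 gives convergence to zero loss when the first layer and the biases start at zero, the hidden weights are positive, and the output weights exceed a threshold depending on the data. Its Theorem 2.8 gives convergence from Gaussian initialization on an event whose probability is positive but may be tiny.

Guarantees with high probability generally require the width to grow with $n$ \cite{nguyenmondelli,bombari,tsipory} or the output to be scaled up \cite{chizat}. Dana, Bach and Pillaud-Vivien \cite{dana} allow any initial scale for one hidden layer of ReLU units. They assume nearly orthogonal inputs, width at least of order $\log n$, and an initial imbalance between the layers. General results at fixed width, such as \cite{muklabjan}, give small gradients rather than small loss. Mean-field results such as \cite{petit} assume that the flow converges. For linear networks, almost sure results are obtained from conservation laws \cite{chitour,bah}. The preprint \cite{jakhmola} announces a linear rate for piecewise polynomial activations and any absolutely continuous initialization; see Remark~\ref{scope} on this.

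Our main theorem puts no condition on the width of the first layer, the conditioning of the inputs, the size of the labels, or the signs and scale of the weights. It is proved in \S\ref{deepproof}.

\begin{thm}\label{deepthm}
Let $L\ge2$ and $d_1\ge1$ be arbitrary, let $d_2=\dots=d_L=1$, and let the activations be admissible. (For $L=2$, this is every network with one hidden layer.)
\begin{enumerate}
\item[\rm(a)] Every gradient flow trajectory of $S$ has finite length, and hence converges.
\item[\rm(b)] If $S(w(t))<V$ for some $t\ge0$, then $w_0$ is good. Otherwise, the limiting network is the constant $\bar y$.
\item[\rm(c)] The initializations that are not good form a closed null set.
\end{enumerate}
In particular, for almost every $w_0\in\rr^p$, gradient flow converges to an interpolating network at a linear rate, and so does gradient descent with any step size $\eta\le\eta_0(w_0)$.
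\end{thm}

By \emph{LeCun initialization} we mean, as in \cite{chatterjee}, zero biases and independent $\mathcal N(0,c/d_{\ell-1})$ entries in $W_\ell$, for a fixed $c>0$. The remaining results of this section are proved in \S\ref{corproof}.

\begin{cor}\label{random}
In the setting of Theorem~\ref{deepthm}, suppose that the law of $w_0$ has a density. Alternatively, suppose that the inputs are linearly independent, $b_1$ and $b_L$ start at zero, and the other parameters have a joint density. Then gradient flow reaches zero loss at a linear rate with probability one. The probability that gradient descent does so tends to one as $\eta\to0$. For $L=2$ and linearly independent inputs, this includes LeCun initialization.
\end{cor}

Thus for $L=2$, the positive probability in \cite[Theorem 2.8]{chatterjee} becomes probability one. For $L\ge3$, we need some randomness in $b_2,\dots,b_{L-1}$, however small.

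We now allow arbitrary widths. Call $w$ \emph{tied} if the rows of $W_2$ are equal, and each of $W_3,\dots,W_L,b_2,\dots,b_L$ has all its entries equal. The first layer is unrestricted. Tied parameters form a linear subspace $\mathcal T$ of $\rr^p$.

\begin{thm}\label{tied}
Let the depth and widths be arbitrary, and let the activations be admissible. Then almost every point of $\mathcal T$ is good, and so is every point of $\mathcal T$ with loss below $V$. Moreover, $w_0$ is good whenever $W_1=0$, the hidden biases vanish, each of $W_2,\dots,W_L$ is a nonzero multiple of the all-ones matrix, and $b_L$ makes the output equal to $\bar y$.
\end{thm}

For centered labels, the last statement covers the constant initialization in the experiments of \cite{chatterjee} at every output scale, so no threshold is needed there. By Lemma~\ref{descent}, it persists under small perturbations that break the ties.

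\begin{rmk}[Rates]
In Theorem~\ref{deepthm}, suppose that $S(w_0)<V$, and put
\begin{equation}\label{mudef}
\mu:=\frac{\sqrt\lambda\,(C_1/C_2)^{L-1}\bigl(\sqrt V-\sqrt{S(w_0)}\bigr)}{\max_i|x_i-x_1|}.
\end{equation}
The proof gives $S(w(t))\le e^{-\alpha t}S(w_0)$ with $\alpha=4\mu^2|W_1(0)|^{-2}\exp(-2\sqrt{S(w_0)}/\mu)$. The gap $\sqrt V-\sqrt{S(w_0)}$ plays the role of the deficiency margin introduced for linear networks in \cite{arora}. We do not bound the time needed to get below $V$. That time is unbounded near the exceptional set.
\end{rmk}

We will see that probability one is unattainable for deep networks of constant width greater than one. For these networks, the failure probability is nevertheless small when $\lambda$ is large. This is a simple combination of \eqref{ball} with the pyramidal argument of \cite{nguyenhein,nguyenmondelli}.

\begin{prop}\label{pyramid}
Suppose that $d_1\ge\dots\ge d_L$, the activations are admissible, $|x_i|^2\le d$, and $|y_i|\le1$. Then LeCun initialization is good with probability at least $1-C\lambda^{-1/(2L+1)}$, where $C$ depends only on $d_1,\dots,d_L$, the activations, and $c$.
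\end{prop}

\section{Counterexamples}
The results of this section, proved in \S\ref{counterproof}, show how far Theorem~\ref{deepthm} can be extended.

\paragraph{Wider layers.} Almost sure convergence fails for most other architectures.

\begin{thm}\label{counter}
Suppose that $d_1<d_2$, or that $d_\ell\ge2$ for some $\ell\ge3$. Then there are admissible activations vanishing at zero, an integer $n$, and nonconstant labels with the following property. For all affinely independent inputs $x_1,\dots,x_n$, the loss has a local minimum with positive value, and $\inf_tS(w(t))>0$ for a nonempty open set of initializations.
\end{thm}

Suboptimal local minima for smooth activations were constructed in \cite{petzka,ding}. The point of Theorem~\ref{counter} is that they occur for independent inputs, however wide the first layer is, and even for nonincreasing widths. In the latter case, all critical points with weight matrices of full rank are global minima \cite{nguyenhein}.

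\paragraph{Saturating activations.} The lower bound on the slope cannot be weakened to the condition $\sigma_\ell'>0$ of \cite[Theorem 2.1]{chatterjee}.

\begin{prop}\label{tanh}
Let $L=2$, $d_1=1$ and $\sigma_1=\tanh$. There are four linearly independent inputs, and labels, such that $1\le S(w(t))<V$ for all $t\ge0$, for a nonempty open set of initializations.
\end{prop}

\begin{rmk}[What remains open]\label{scope}
Theorems~\ref{deepthm} and~\ref{counter} decide whether almost sure convergence holds for all admissible activations and data, except when $d_1\ge d_2\ge2$ and $d_3=\dots=d_L=1$. We do not know the answer in that case.

The proof of Theorem~\ref{counter} uses the activations only near finitely many points, where they are polynomials. It therefore works for $C^2$ piecewise polynomial activations too. So that class of activations, together with an absolutely continuous initialization, does not by itself force the loss to tend to zero.
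\end{rmk}

\begin{thebibliography}{99}\small
\bibitem{absilkurdyka} P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. \emph{Systems Control Lett.} 55, 2006.
\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{achour} E. M. Achour, U. L. Hryniewicz and M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
\bibitem{anlu} J. An and J. Lu. Convergence of stochastic gradient descent under a local {\L}ojasiewicz condition for deep neural networks. arXiv:2304.09221.
\bibitem{arora} S. Arora, N. Cohen, N. Golowich and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. \emph{ICLR}, 2019.
\bibitem{bah} B. Bah, H. Rauhut, U. Terstiege and M. Westdickenberg. Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. arXiv:1910.05505.
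\bibitem{bombari} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{chatterjee} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, version dated September 21, 2026.
\bibitem{chitour} Y. Chitour, Z. Liao and R. Couillet. A geometric approach of gradient descent algorithms in linear neural networks. arXiv:1811.03568.
\bibitem{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{dana} L. Dana, F. Bach and L. Pillaud-Vivien. Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977.
\bibitem{dello} L. Dello Schiavo, J. Maas and F. Pedrotti. Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces. \emph{Trans. Amer. Math. Soc.} 377, 2024.
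\bibitem{ding} T. Ding, D. Li and R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413.
\bibitem{hadamard} J. Hadamard. Sur les transformations ponctuelles. \emph{Bull. Soc. Math. France} 34, 1906.
\bibitem{jakhmola} Y. Jakhmola. Gradient flow convergence guarantee for general neural network architectures. arXiv:2509.23887.
\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 2019.
\bibitem{liu} C. Liu, L. Zhu and M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. \emph{Appl. Comput. Harmon. Anal.} 59, 2022.
\bibitem{muklabjan} S. Mu and D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479.
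\bibitem{nguyenhein} Q. Nguyen and M. Hein. The loss surface of deep and wide neural networks. \emph{ICML}, 2017.
\bibitem{nguyenmondelli} Q. Nguyen and M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. \emph{NeurIPS}, 2020.
\bibitem{oymak} S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? \emph{ICML}, 2019.
\bibitem{petit} R. Petit, C. Poon and G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775.
\bibitem{petzka} H. Petzka and C. Sminchisescu. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486.
\bibitem{robin} D. A. R. Robin, K. Scaman and M. Lelarge. Convergence beyond the over-parameterized regime using Rayleigh quotients. \emph{NeurIPS}, 2022.
\bibitem{tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775.
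\end{thebibliography}

\appendix
\refstepcounter{section}
\section*{Appendix}
The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\phi_t$ for the time-$t$ map of the flow. It is an injective $C^1$ local diffeomorphism, so preimages of null sets under $\phi_t$ are null. We write $s(t):=\int_0^t|\dot w|$ for the distance travelled.

\subsection{Proofs of Theorem~\ref{radial} and Lemma~\ref{descent}}\label{radialproof}
\begin{proof}[Proof of Theorem~\ref{radial}]
Zeros of $F$ are equilibria, so $F(w(t))>0$ for all $t$. As long as $s(t)\le r$, we have $|\nabla F|^2\ge\alpha(s(t))F$ at $w(t)$, and hence
\[
\frac{d}{dt}\,2\sqrt F=-\frac{|\nabla F|^2}{\sqrt F}\le-\sqrt{\alpha(s)}\,\dot s.
\]
Thus $\int_0^{s(t)}\sqrt\alpha\le2\sqrt{F(w_0)}$, and so $\sup_ts(t)<r$. The trajectory therefore converges to an interior point of the ball, and $\frac d{dt}F\le-\alpha(r)F$. The limit is a zero, near which the PL inequality holds with constant $\alpha(r)$.
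\end{proof}

\begin{proof}[Proof of Lemma~\ref{descent}]
Let $w_0$ be good, with limit $w^*$. Choose $r,\alpha>0$ such that $|\nabla F|^2\ge\alpha F$ on $B(w^*,3r)$, and let
\[
O:=\{w:|w-w^*|<r,\ 16F(w)<\alpha r^2\}.
\]
At each point of $O$, condition \eqref{ball} holds with $\rho<1/2$. Chatterjee's theorems, with $\ep=1/2$, show that these points are good and give the asserted estimates uniformly on $O$.

Now $\phi_T(w_0)\in O$ for some $T$. Euler's method converges on $[0,T]$, locally uniformly in the starting point. Hence, for all starting points near $w_0$ and all small $\eta$, both $w(T)$ and $w_{\lceil T/\eta\rceil}$ lie in $O$, and the earlier points are uniformly bounded. This proves openness and the estimates near $w_0$. A finite cover completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{saddle}}\label{saddleproof}
By a countable covering, it suffices to consider limits in the interior of a small compact neighborhood $U$ of a given point of $Z$. Stationary trajectories start in the null set $Z$, and we discard them.

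Put $\chi:=(z,\zeta)$ and $Y:=\nabla P(z)$. Let $A$ be the Gram matrix of the Euclidean gradients of the coordinate functions. It is smooth and positive definite. In block notation, with $a:=2A_{mm}$, the flow is
\begin{equation}\label{coords}
\dot m=-am-A_{mz}Y,\qquad\dot\chi=-2A_{\chi m}m-A_{\chi z}Y.
\end{equation}
Also, $|\nabla F|$ is comparable to $|m|+|Y|$. Since $K\ge3$, the Euclidean Laplacian $\Delta F$ equals $a$ on $Z$. So we may choose $U$ and $a_0>0$ such that $a\ge a_0$ and $\Delta F\le1.2a_0$ on $U$. Fix $M>0$ with $|A_{mz}|\le a_0M/10$ on $U$.

\begin{lmm}\label{fast}
Apart from a null set of initializations, a trajectory converging to a point of $Z\cap\operatorname{int}U$ satisfies $|m|\le M|Y|$ for all large $t$.
\end{lmm}
\begin{proof}
At times when $|m|\ge M|Y|$, equation \eqref{coords} gives
\[
\frac d{dt}m^2\le-1.8a_0m^2,\qquad\Bigl|\frac d{dt}|Y|^2\Bigr|\le C|z|^{K-2}m^2.
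\]
Since $z\to0$, at large times the function $m^2-M^2|Y|^2$ has nonpositive derivative whenever it is nonnegative. Hence it is either eventually nonpositive or eventually positive. In the second case, $m$ and $\dot w$ are $O(e^{-0.9a_0t})$, and therefore so is $z$.

For an integer $j$, let $E_j$ be the closed set of initializations such that $w(t)\in U$ and $|m|+|z|\le je^{-0.9a_0t}$ for all $t\ge j$. Since $Z$ has codimension at least two, Liouville's formula gives, for large $t$,
\[
e^{-1.2a_0(t-j)}\operatorname{vol}\phi_j(E_j)\le\operatorname{vol}\phi_t(E_j)\le Cj^2e^{-1.8a_0t}.
\]
Letting $t\to\infty$ shows that each $E_j$ is null.
\end{proof}

Next we remove the term linear in $m$ from the second equation in \eqref{coords}. Let
\[
\beta:=A_{\chi m}/A_{mm},\qquad\tilde\chi=(\tilde z,\tilde\zeta):=\chi-\beta m.
\]
If $U$ was chosen small enough, then $(m,\tilde\chi)$ is a coordinate system near $U$, and
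\begin{equation}\label{newcoords}
\dot{\tilde\chi}=-\Gamma Y+mR,\qquad\Gamma:=A_{\chi z}-\frac{A_{\chi m}A_{mz}}{A_{mm}}.
\end{equation}
Here $R:=(D\beta)\nabla F$ is smooth, and $|R|\le C(|m|+|Y|)$. The rows of $\Gamma$ corresponding to $z$ form a symmetric positive definite matrix $G$, because it is a Schur complement. Put $\gamma:=1/(K-2)\in(0,1]$, so that $(K-1)\gamma=1+\gamma$.

\begin{lmm}\label{slow}
Suppose that a nonstationary trajectory converges to $w^*\in Z\cap\operatorname{int}U$, with $|m|\le M|Y|$ for large $t$. Then $tm(t)\to0$, and $t^\gamma\tilde z(t)$ converges to a point $\xi_*$ with $P(\xi_*)>0$.
\end{lmm}
\begin{proof}
Let $\psi:=F(w(t))-F_*$, which is positive and tends to zero. For large $t$, $|\nabla F|$ is comparable to $|Y|$, and (i) gives $\psi\le C|Y|^{K/(K-1)}$. Hence $\frac d{dt}\psi^{1/K}\le-c|\dot w|$. Integrating from $t$ to infinity, we obtain
\[
|z|\le C|w-w^*|\le C\psi^{1/K}\le C|Y|^{1/(K-1)}\le C|z|.
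\]
So all these quantities are comparable, and $-\dot\psi$ is comparable to $\psi^{2-2/K}$. It follows that $\psi$ is comparable to $t^{-K\gamma}$, and then that
\begin{equation}\label{orders}
|w-w^*|=O(t^{-\gamma}),\qquad|m|+|Y|=O(t^{-1-\gamma}),\qquad P(z)=\psi-m^2\ge ct^{-K\gamma}.
\end{equation}

Let $\xi:=t^\gamma\tilde z$, which is bounded and equals $t^\gamma z+O(1/t)$. Use the time $\tau:=\log t$, and write $G_*:=G(w^*)$. By \eqref{newcoords}, \eqref{orders} and homogeneity,
\[
\frac{d\xi}{d\tau}=-G_*\nabla\Phi(\xi)+O(e^{-\gamma\tau}),\qquad\Phi(\xi):=P(\xi)-\frac\gamma2\,\xi\cdot G_*^{-1}\xi.
\]
Regard $\nu:=e^{-\gamma\tau}$ as an additional variable, and let $H(\xi,\nu):=\Phi(\xi)+C'\nu^2$. If $C'$ is large enough, then
\[
\frac{dH}{d\tau}\le-c|\nabla\Phi|^2+C\nu|\nabla\Phi|-2\gamma C'\nu^2\le-c|\nabla H|^2,\qquad\Bigl|\frac{d(\xi,\nu)}{d\tau}\Bigr|\le C|\nabla H|.
\]
A bounded $C^1$ curve satisfying these two bounds for a real-analytic function $H$ converges. This is {\L}ojasiewicz's theorem, in the form of \cite[Theorem 2.2]{ama}. Thus $\xi\to\xi_*$, and $P(\xi_*)>0$ by \eqref{orders}.
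\end{proof}

Now fix $\xi_*$ with $P(\xi_*)>0$, and a point $w^*=(0,0,\zeta_*)$ in the interior of $U$. For $\ep>0$, define
\[
N_t:=\{|m|\le\ep/t,\ |t^\gamma\tilde z-\xi_*|\le\ep,\ |\tilde\zeta-\zeta_*|\le\ep\}.
\]
This set is convex in the coordinates $(m,\tilde\chi)$. It lies in $U$ when $\ep$ is small and $t$ is large.

\begin{lmm}\label{cone}
There is $\ep>0$ such that for all large $T$, the set of initializations with $w(t)\in N_t$ for all $t\ge T$ is null.
\end{lmm}
\begin{proof}
Define a linear map on $\rr^{p-1}$ by $B(z,\zeta):=-\Gamma(w^*)\nabla^2P(\xi_*)z$. It is block triangular, with diagonal blocks $-G_*\nabla^2P(\xi_*)$ and $0$. Its eigenvalues are real, and by (ii) at least one is positive. Let $E_+\ne\{0\}$ and $E_-$ be the sums of its generalized eigenspaces for positive and nonpositive eigenvalues. Choose $\kappa>0$ and an inner product making these spaces orthogonal, such that
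\[
\langle B\delta,\delta\rangle\ge3\kappa\|\delta\|^2\text{ on }E_+,\qquad\langle B\delta,\delta\rangle\le\kappa\|\delta\|^2\text{ on }E_-.
\]

Below, $t$ is large depending on $\ep<1$, and the implied constants do not depend on $\ep$. On $N_t$ we have $t^\gamma z=\xi_*+O(\ep)$. Therefore $t\nabla^2P(z)=\nabla^2P(\xi_*)+O(\ep)$ and $t|Y|=O(\ep)$. Differentiating \eqref{coords} and \eqref{newcoords} in the coordinates $(m,\tilde\chi)$ gives
\[
\frac{\partial\dot m}{\partial m}\le-\frac{a_0}2,\qquad\frac{\partial\dot m}{\partial\tilde\chi}=O(1/t),\qquad\frac{\partial\dot{\tilde\chi}}{\partial m}=O(1/t),\qquad t\frac{\partial\dot{\tilde\chi}}{\partial\tilde\chi}=B+O(\ep).
\]
Take two trajectories that lie in $N_t$ for all $t\ge T$ and have the same value of $m$ at time $T$. By convexity, their difference $(\delta_0,\delta)$ in these coordinates satisfies
\[
\delta_0\dot\delta_0\le-\frac{a_0}2\delta_0^2+\frac Ct|\delta_0||\delta|,\qquad t\dot\delta=B\delta+O(\ep|\delta|+|\delta_0|).
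\]
Whenever $|\delta_0|\ge\ep|\delta|$, the derivative of $\delta_0^2-\ep^2|\delta|^2$ is at most $(-a_0+C/(\ep t))\delta_0^2\le0$. Since $\delta_0(T)=0$, we get $|\delta_0|\le\ep|\delta|$ for all $t\ge T$. Hence $t\dot\delta=B\delta+O(\ep|\delta|)$.

Write $\delta=\delta_++\delta_-$ with $\delta_\pm\in E_\pm$, and let $Q:=\|\delta_+\|^2-\|\delta_-\|^2$. For small $\ep$,
\[
t\dot Q\ge6\kappa\|\delta_+\|^2-2\kappa\|\delta_-\|^2-C\ep\|\delta\|^2\ge4\kappa Q.
\]
Since $\delta$ is bounded, we must have $Q(T)\le0$. So the positions at time $T$ of the trajectories in question form a closed set that meets each translate of $\{0\}\times E_+$ at most once. This set is null by Fubini's theorem, and so is its preimage under $\phi_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{saddle}]
Lemma~\ref{cone} attaches an open $\ep$-neighborhood to each pair $(\xi_*,\zeta_*)$. Countably many of these neighborhoods cover all the pairs. By Lemmas~\ref{fast} and~\ref{slow}, apart from a null set, each trajectory under consideration lies in one of the corresponding families $N_t$ from some integer time onward. By Lemma~\ref{cone}, this leaves a countable union of null sets.
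\end{proof}

\subsection{Proof of Theorem~\ref{deepthm}}\label{deepproof}
We begin with the first-layer estimate of \cite{chatterjee}, which holds for all widths. Let $D_{\ell,i}$ be the diagonal matrix with diagonal $\sigma_\ell'(g_{\ell,i})$, and let
\[
q_i:=W_LD_{L-1,i}W_{L-1}\cdots W_2D_{1,i}.
\]
The gradient of $f_i$ with respect to row $k$ of $(W_1,b_1)$ is $q_{ik}\tilde x_i$. Hence
\begin{equation}\label{PL}
|\nabla S|^2\ge\frac4{n^2}\sum_k\Bigl|\sum_i(f_i-y_i)q_{ik}\tilde x_i\Bigr|^2\ge4\lambda\min_i|q_i|^2\,S.
\end{equation}
From now on, $d_2=\dots=d_L=1$. With $\Pi:=\prod_{\ell=2}^L|W_\ell|$, this gives
\begin{equation}\label{PLnarrow}
|\nabla S|^2\ge4\lambda C_1^{2L-2}\,\Pi^2S.
\end{equation}

By translating $b_L$ and the labels together, we may assume that $\bar y=0$. On $\rr^n$, use the inner product $\langle a,b\rangle:=n^{-1}\sum_ia_ib_i$ and its norm $\|\cdot\|$. Let $f:=(f_i)$, $m:=\langle f,\one\rangle$ and $e:=f-m\one$. Then
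\begin{equation}\label{split}
S=V+m^2+\Psi,\qquad\Psi:=\langle e,e-2y\rangle,\qquad\partial S/\partial b_L=2m.
\end{equation}
For each $2\le\ell\le L$, we have the factorization
\begin{equation}\label{factor}
f_i-f_1=\kappa_{\ell,i}\,W_L\cdots W_\ell\,(h_{\ell-1,i}-h_{\ell-1,1}),
\end{equation}
where
\[
\kappa_{\ell,i}:=\prod_{j=\ell}^{L-1}\int_0^1\sigma_j'\bigl(\theta g_{j,i}+(1-\theta)g_{j,1}\bigr)\,d\theta>0.
\]
Empty products equal $1$.

\begin{lmm}\label{below}
If $S(w_0)<V$, then $w_0$ is good.
\end{lmm}
\begin{proof}
Suppose that $S(w)\le S(w_0)$. Since $\|e-y\|^2\le S(w)$, equation \eqref{factor} with $\ell=2$ gives
\[
\sqrt V-\sqrt{S(w_0)}\le\|e\|\le\max_i|f_i-f_1|\le C_2^{L-1}\,\Pi\,|W_1|\max_i|x_i-x_1|.
\]
In particular, $\Pi>0$ and $W_1\ne0$. By \eqref{PLnarrow}, every zero of $S$ is regular, so we may assume that $S(w_0)>0$. With $\mu$ as in \eqref{mudef}, we get $|\nabla S|^2\ge4\mu^2S/|W_1|^2$ on $\{S\le S(w_0)\}$. Theorem~\ref{radial} now applies, with $\alpha(s)=4\mu^2/(|W_1(0)|+s)^2$ and any $r$ such that $\mu\log(1+r/|W_1(0)|)>\sqrt{S(w_0)}$.
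\end{proof}

\begin{lmm}\label{global}
There are constants $c,M>0$ such that whenever $S(w)\ge V$,
\[
|\nabla S(w)|\ge c\,(1+|w|)^{-M}\,(S(w)-V)^{1-1/L}.
\]
\end{lmm}
\begin{proof}
Write $X\lesssim X'$ if $X\le C(1+|w|)^MX'$ for some constants $C,M$. All pre-activations and their gradients have norm $\lesssim1$. So does $\nabla\kappa_{2,i}$, since $\kappa_{2,i}=1$ when $L=2$, and the $\sigma_j''$ are bounded when $L\ge3$. On $\{S\ge V\}$, inequality \eqref{PLnarrow} gives $\Pi\le C|\nabla S|$.

Choose $j\ge2$ with $|W_j|\le\Pi^{1/(L-1)}$, and let $\mathcal D:=W_j\cdot\nabla_{W_j}$. In \eqref{factor} with $\ell=2$, the product of the factors other than $\kappa_{2,i}$ is linear in $W_j$. Therefore $\|\mathcal De-e\|\lesssim|W_j|\Pi$. Also,
\[
\mathcal D\Psi=2\langle\mathcal De,e-y\rangle=\Psi+\|e\|^2+2\langle\mathcal De-e,e-y\rangle.
\]
By \eqref{split}, $2|m|\le|\nabla S|$, and so
\[
|\mathcal D\Psi|\le|W_j|\bigl(|\nabla S|+2|m||\nabla m|\bigr)\lesssim|W_j||\nabla S|.
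\]
Combining these bounds gives
\[
\Psi\lesssim|W_j|(|\nabla S|+\Pi)\lesssim|\nabla S|^{L/(L-1)}.
\]
Lastly, $m^2\le|\nabla S|^2\lesssim|\nabla S|^{L/(L-1)}$. Since $S-V=m^2+\Psi$, the claim follows.
\end{proof}

\begin{lmm}\label{above}
If $S(w(t))\ge V$ for all $t$, then the trajectory has finite length. Its limit is a critical point at which $\Pi=0$ and $m=0$.
\end{lmm}
\begin{proof}
Let $\psi:=S(w(t))-V$. If $\psi$ ever vanishes, the trajectory is stationary from then on. So for the first claim, we may assume that $\psi>0$. Since $f$ is linear in $(W_L,b_L)$,
\[
W_L\cdot\nabla_{W_L}S+b_L\,\partial_{b_L}S=2\langle f-y,f\rangle=\psi+\|f\|^2.
\]
This identity has two consequences. First, $|W_L|^2+b_L^2$ decreases along the flow. Second, by the Cauchy--Schwarz inequality,
\[
\psi\le(|W_L(0)|^2+b_L(0)^2)^{1/2}\,|\nabla S|.
\]
Since $\dot\psi=-|\nabla S|\dot s$, we get $\psi\le\psi(0)e^{-cs}$. Consequently,
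\[
(1+|w|)^M\le(1+|w_0|+s)^M\le C\psi^{-1/(2L)}.
\]
By Lemma~\ref{global}, $|\nabla S|\ge c\psi^{1-1/(2L)}$ along the trajectory. Thus $\frac d{dt}\psi^{1/(2L)}\le-c\dot s$, and $s$ is bounded.

The limit is a critical point with positive loss. So $\Pi=0$ there by \eqref{PLnarrow}, and $m=0$ by \eqref{split}.
\end{proof}

Let $\mathcal C$ be the set of critical points with $\Pi=0$ and $m=0$.

\begin{lmm}\label{null}
The set of initializations whose flow converges to a point of $\mathcal C$ is null.
\end{lmm}
\begin{proof}
We use the following theorem of \cite{lee}. For a $C^1$ self-map of $\rr^p$ with everywhere invertible differential, only a null set of orbits converge to fixed points where the differential has an eigenvalue of modulus greater than one. Applied to $\phi_1$, it disposes of all strict saddles, that is, critical points where $\nabla^2S$ has a negative eigenvalue.

Fix $w^*\in\mathcal C$. Let $J:=\{j\ge2:W_j^*=0\}$ and $\ell:=\min J$. Write $u:=W_\ell^T$. Let $v_1,\dots,v_k$, with $k\ge0$, be the weights $W_j$ for $j\in J\setminus\{\ell\}$; these are scalars. Write $\vartheta:=(W_1,b_1)$, and define
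\[
\varrho:=\frac1n\sum_iy_ih_{\ell-1,i}\in\rr^{d_{\ell-1}}.
\]

We claim that $\partial\varrho/\partial\vartheta$ is surjective at $w^*$. If $\ell=2$, each coordinate of $\varrho$ depends only on its own row of $\vartheta$. Its gradient with respect to that row has the form $\sum_iy_ic_i\tilde x_i$ with all $c_i\ne0$, which is nonzero by affine independence. If $\ell\ge3$, then $\varrho$ is a scalar and $W_2^*,\dots,W_{\ell-1}^*$ are nonzero. The gradient with respect to a row whose entry in $W_2^*$ is nonzero again has this form. This proves the claim.

By \eqref{factor}, $e_i=v_1\cdots v_k\,u\cdot\Xi_i$. Here $(\Xi_i)$ is obtained by centering, over $i$, the vectors $\omega\kappa_{\ell,i}(h_{\ell-1,i}-h_{\ell-1,1})$, where $\omega:=\prod_{j>\ell,\,j\notin J}W_j$. Therefore
\begin{equation}\label{normal}
S=V+m^2+v_1\cdots v_k\,(u\cdot\hat u),\qquad\hat u:=\frac1n\sum_i(e_i-2y_i)\Xi_i.
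\end{equation}
On $\{u=0\}$, we have $e=0$, the number $\kappa:=\kappa_{\ell,i}$ does not depend on $i$, and neither $\kappa$ nor $m$ depends on $\vartheta$. Hence $\hat u=-2\omega\kappa\varrho$ on that set. Since $\omega(w^*)\ne0$, the derivative $\partial\hat u/\partial\vartheta$ is surjective at $w^*$. There are now three cases.

\emph{Case 1: $k=0$.} The $\vartheta\vartheta$ block of $\nabla^2S(w^*)$ vanishes, while the $u\vartheta$ block is $\partial\hat u/\partial\vartheta\ne0$. Such a matrix is not positive semidefinite, so $w^*$ is a strict saddle. This is the only case when $L=2$, so in the other cases all functions are $C^\infty$.

\emph{Case 2: $k\ge1$ and $\varrho(w^*)=0$.} Put $z:=(v,u,\hat u)$, which vanishes at $w^*$. Its components have independent differentials there, by the surjectivity just proved. They do not depend on $b_L$, whereas $\partial m/\partial b_L=1$. So $(m,z)$ extends to a coordinate system, and \eqref{normal} has the form in Theorem~\ref{saddle}, with $P=v_1\cdots v_k(u\cdot\hat u)$ and $K=k+2$. Condition (i) holds because
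\[
|\nabla P|^K\ge|\nabla_uP||\nabla_{\hat u}P|\prod_{j=1}^k|\partial_{v_j}P|=|v_1\cdots v_k|^{k+1}|u||\hat u||u\cdot\hat u|^k\ge|P|^{K-1}.
\]
The Hessian of $P$ has trace zero, and by Euler's identity it is nonzero wherever $P\ne0$. This gives (ii).

\emph{Case 3: $k\ge1$ and $\varrho(w^*)\ne0$.} Put $v_0:=u\cdot\hat u$. Its differential at $w^*$ is $\hat u(w^*)\cdot du\ne0$, so $(m,v_0,\dots,v_k)$ extends to a coordinate system. In it, $S=V+m^2+v_0\cdots v_k$. If $k=1$, then $w^*$ is a strict saddle. If $k\ge2$, take $z:=(v_0,\dots,v_k)$. The monomial $v_0\cdots v_k$ is a special case of the polynomial in Case 2, so Theorem~\ref{saddle} applies.

Divide $\mathcal C$ into finitely many classes, according to $J$ and to whether $\varrho=0$. In Cases 2 and 3, all points in the chart that belong to the class of $w^*$ lie in $\{m=0,\ z=0\}$. Each such class is covered by countably many of its charts. This proves the lemma.
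\end{proof}

\begin{proof}[Proof of Theorem~\ref{deepthm}]
Parts (a) and (b) follow from Lemmas~\ref{below} and~\ref{above}, since a network with $\Pi=0$ is constant. Part (c) and the final assertion then follow from Lemmas~\ref{null} and~\ref{descent}.
\end{proof}

\subsection{Proofs of Corollary~\ref{random}, Theorem~\ref{tied} and Proposition~\ref{pyramid}}\label{corproof}
\begin{proof}[Proof of Corollary~\ref{random}]
Let $N$ be the set of points that are not good. By Lemma~\ref{descent} and inner regularity, it suffices to show that $N$ has probability zero. This is clear if $w_0$ has a density on $\rr^p$.

Consider the hyperplane $\mathcal H:=\{b_L=0\}$. Where $\Pi\ne0$, the function $\partial S/\partial b_L$ has nonzero gradient in $(W_1,b_1)$, by affine independence. So the flow is transversal to $\mathcal H$ at almost every point of $\mathcal H$. Near such a point, $(t,w)\mapsto\phi_t(w)$ is a local diffeomorphism from $\rr\times\mathcal H$ to $\rr^p$. Since $N$ is null and is a union of trajectories, $N\cap\mathcal H$ is null in $\mathcal H$.

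If the inputs are linearly independent, choose $a\in\rr^d$ with $a\cdot x_i=1$ for all $i$. For $v\in\rr^{d_1}$, the translation $(W_1,b_1)\mapsto(W_1-va^T,b_1+v)$ preserves $S$, and hence $N\cap\mathcal H$. By Fubini's theorem, $N$ is null in the subspace $\{b_1=0,\ b_L=0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tied}]
Permutations of the units within layers $2,\dots,L-1$ are isometries of $\rr^p$ that preserve $S$. Their common fixed space is $\mathcal T$, so $\nabla S$ is tangent to $\mathcal T$.

Orthonormal coordinates on $\mathcal T$ are given by $W_1$, $b_1$, and the following: $\sqrt{d_2}$ times the common row of $W_2$; $\sqrt{d_\ell d_{\ell-1}}$ times the common entry of $W_\ell$, for $\ell\ge3$; and $\sqrt{d_\ell}$ times the common entry of $b_\ell$, for $\ell\ge2$. In these coordinates, $S|_{\mathcal T}$ is the loss of a network with widths $(d_1,1,\dots,1)$, whose activation in layer $\ell\ge2$ is $t\mapsto\sqrt{d_\ell}\,\sigma_\ell(t/\sqrt{d_\ell})$. These activations are admissible, so Theorem~\ref{deepthm} applies to the flow on $\mathcal T$.

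At a zero of $S$ in $\mathcal T$, the matrices $W_2,\dots,W_L$ are nonzero, because the labels are not constant. For tied parameters, this implies that every $q_i$ is nonzero. By \eqref{PL}, the zero is regular in $\rr^p$. This proves the first two assertions.

At the last initialization in the statement, $S(w_0)=V$, and $\nabla S(w_0)\ne0$ by \eqref{PL}. Hence $S(w(t))<V$ for $t>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pyramid}]
For $\ell\ge2$, if the $d_\ell$-th singular value of $W_\ell$ is less than $2r$, then some row lies within $2r\sqrt{d_\ell}$ of the span of the others. Since $d_\ell\le d_{\ell-1}$, this has probability at most $Cr$. Outside these events, $|q_i|\ge(C_1r)^{L-1}$ throughout $B(w_0,r)$. By \eqref{PL} and Theorem~\ref{radial}, $w_0$ is then good provided that $S(w_0)<\lambda C_1^{2L-2}r^{2L}$.

Next, $\mathbb E|W_1x_i|^2\le C$, the layers are independent, and the activations are Lipschitz. So $\mathbb ES(w_0)\le C$. By Markov's inequality, the failure probability is at most $Cr+C/(\lambda r^{2L})$. Take $r=\lambda^{-1/(2L+1)}$.
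\end{proof}

\subsection{Proofs of Theorem~\ref{counter} and Proposition~\ref{tanh}}\label{counterproof}
\begin{proof}[Proof of Theorem~\ref{counter}]
We construct a local minimum $w^*$ with $S(w^*)>0$, near which $S$ is a polynomial. This is enough, because a local minimum of a real-analytic function is Lyapunov stable for the gradient flow \cite{absilkurdyka}. By affine independence, the first-layer pre-activations at $w^*$ can be prescribed freely. Stars denote values at $w^*$.

\emph{The upper layers.} We will choose a hidden layer $\ell+1$ and an integer $1\le k<d_{\ell+1}$. Let $\varphi$ be smooth and compactly supported, with
\[
\varphi(\pm1+t)=t^2\quad\text{and}\quad\varphi(t)=-t^2\qquad\text{for small }t.
\]
Take $\sigma_{\ell+1}(t):=t+\nu\varphi(t)$, with $\nu>0$ small enough for admissibility. Let all later activations be the identity. Give large biases to the units of layer $\ell+1$ beyond the first $k$, so that they operate outside the support of $\varphi$. Writing $h_i:=h_{\ell,i}$, we then have, near $w^*$,
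\begin{equation}\label{top}
f_i=\sum_{j=1}^ka_j\varphi(g_{ij})+\beta\cdot h_i+b,\qquad g_i:=Uh_i+u_0\in\rr^k.
\end{equation}
Here $U,u_0$ are the incoming weights and biases of the first $k$ units, and $a_j,\beta,b$ are polynomials in $w$.

Whatever $U^*$ and $u_0^*$ are, we can arrange that $a_j^*=1$, $\beta^*=0$ and $b^*=0$. To do so, let the incoming weights of unit $k+1$ be the sum of the rows of $U^*$. Make $W_L\cdots W_{\ell+2}$ equal to $\nu^{-1}(1,\dots,1,-1,0,\dots,0)$, with $k$ ones. Then adjust the output bias.

The data will be of two kinds. \emph{Core} points are indexed by $i\in\{-1,1\}^k\cup\{0\}$ and have $g_i^*=i$. Their labels are $\ep\rho_i$, where $\rho_0:=2^k$ and $\rho_i:=-1$ otherwise. Thus $f_i^*=0$, $\sum\rho_i=0$ and $\sum\rho_i\,i=0$. \emph{Anchor} points have labels $f_i^*$. For core points, put $t_i:=g_i-i$, and let $t$ be the list of all $t_i$. Suppose that some vector-valued function $\theta(w)$ satisfies, near $w^*$,
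\begin{equation}\label{pin}
\sum_{\text{anchors}}(f_i-f_i^*)^2\ge c|\theta|^2,\qquad\Bigl|\sum_{\text{core}}\rho_i\,\beta\cdot h_i\Bigr|\le C|\theta|(|\theta|+|t|).
\end{equation}
Near $w^*$, we have $a_j\ge1/2$ and $-\rho_i\varphi(g_{ij})=|\rho_i|t_{ij}^2$. Hence
\[
n(S(w)-S(w^*))\ge c|\theta|^2-2\ep\sum_{\text{core}}\rho_if_i\ge c|\theta|^2+\ep|t|^2-2C\ep|\theta|(|\theta|+|t|).
\]
This is nonnegative if $\ep>0$ is small. Also $S(w^*)>0$. It remains to achieve \eqref{pin}.

\emph{Case 1: $d_\ell<d_{\ell+1}$ for some $\ell\ge1$.} Take the least such $\ell$, let $k:=d_\ell$, and let $\sigma_1,\dots,\sigma_\ell$ be the identity. Since $d_1\ge\dots\ge d_\ell$, the vectors $h_i^*$ can be prescribed freely. Take $U^*=I$ and $u_0^*=0$. Use $k+1$ anchors whose vectors $g_i^*$ are affinely independent and have all coordinates outside the support of $\varphi$.

Near $w^*$, the matrix $U$ is invertible, so we can write $\beta\cdot h_i+b=\beta'\cdot g_i+b'$. Let $\theta:=(\beta',b')$. The first inequality in \eqref{pin} follows from affine independence. The second holds because $\sum\rho_i\beta\cdot h_i=\beta'\cdot\sum\rho_it_i$.

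\emph{Case 2: the widths are nonincreasing.} The hypothesis then gives $d_2\ge d_3\ge2$. Take $\ell=2$ and $k=1$. Let $\sigma_1$ be the identity, and write $z_i:=h_{1,i}$. With $e_1$ the first coordinate vector of $\rr^{d_1}$, set
\[
W_2^*:=\one e_1^T,\qquad U^*:=(d_2,-1,\dots,-1),
\]
so that $U^*\one=1$. To each data point we will attach vectors $z_i^*\in\rr^{d_1}$ and $h_i^*\in\rr^{d_2}$ and a positive diagonal matrix $D_i$. We require that $z_{i1}^*$ and every coordinate of $h_i^*$ increase strictly along the list of data points.

Given such a list, take $b_2^*:=(R,2R,\dots,d_2R)$ with $R$ large. By the monotonicity requirement, there is an admissible $\sigma_2$ with $\sigma_2(0)=0$ and
\[
\sigma_2(z_{i1}^*+jR+\tau)=h_{ij}^*+jR+(D_i)_{jj}\tau\qquad\text{for all $i,j$ and small }\tau.
\]
Redefine $h_i:=h_{2,i}-b_2^*$. This only changes the meanings of $u_0$ and $b$ in \eqref{top}, and we choose the biases so that both vanish at $w^*$. Write
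\[
W_2=\one\omega^T+E,\qquad b_2=b_2^*+\omega_0\one+E_0,
\]
where the first row of $E$ and the first entry of $E_0$ vanish. Then, near $w^*$,
\begin{equation}\label{layer2}
h_i=h_i^*+D_i(\tau_i\one+Ez_i+E_0),\qquad\tau_i:=\omega\cdot z_i+\omega_0-z_{i1}^*.
\end{equation}
Let $\theta:=(E,E_0,U-U^*,u_0,a_1-1,\beta,b)$.

Begin the list with the core points $i=-1,0,1$, taking $z_i^*=ie_1$, $h_i^*=i\one$ and $D_i=I$. By \eqref{layer2}, $t_i=\tau_i+O(|\theta|)$, and so $h_i=i\one+O(|t|+|\theta|)$. This gives the second inequality in \eqref{pin}.

For anchors, we require that $U^*D_i\one=0$. Then $g_i-g_i^*=O(|\theta|)$. Hence $f_i-f_i^*=\Lambda_i(\theta)+o(|\theta|)$ as $w\to w^*$, where $\Lambda_i$ is the linear form
\begin{align*}
\Lambda_i(\theta):={}&(a_1-1)\varphi(g_i^*)+\beta\cdot h_i^*+b\\
&+\varphi'(g_i^*)\bigl[(U-U^*)h_i^*+u_0+U^*D_i(Ez_i^*+E_0)\bigr].
\end{align*}
It suffices to find anchors for which these forms have no common kernel. We append anchors one at a time. At each step, the following choices can be made independently.
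\begin{itemize}
\item The pair $(z_i^*,h_i^*)$ ranges over a nonempty open set, defined by monotonicity and by requiring $g_i^*=U^*h_i^*$ to differ from all earlier values.
\item The row $U^*D_i$ ranges over a nonempty relatively open subset of $\one^\perp$.
\item The values to be prescribed for $\varphi(g_i^*)$ and $\varphi'(g_i^*)$ are arbitrary.
\end{itemize}
Suppose that $\Lambda_i(\theta)=0$ for all these choices. Then $a_1-1$, $\beta$, $b$, $U-U^*$ and $u_0$ vanish, and $Ez+E_0$ is a multiple of $\one$ for all $z$. Its first entry is zero, so $\theta=0$. Thus each new anchor can be chosen to reduce the dimension of the common kernel, until that kernel is trivial.

Finally, choose $\varphi$ to be affine near each anchor value $g_i^*$, with the prescribed value and slope. Then choose $\nu$, $R$, $\sigma_2$ and $\ep$ in that order. All estimates depend on the first layer only through its pre-activations, so none of these choices depends on the inputs. In both cases, $S$ is a polynomial near $w^*$.
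\end{proof}

\begin{proof}[Proof of Proposition~\ref{tanh}]
Let $G$ be the $4\times4$ block diagonal matrix with two blocks equal to $30\left(\begin{smallmatrix}1&2\\2&5\end{smallmatrix}\right)$. Its least eigenvalue is $30(3-2\sqrt2)>4$. So $G-\one\one^T$ is the Gram matrix of four linearly independent inputs. Take $y=(2,0,-2,0)$, for which $V=2$.

Write $f_i=a\tanh z_i+b$, where $z_i=g_{1,i}$. Under the flow,
\[
\dot z_i=-\frac a2\sum_jG_{ij}(f_j-y_j)\sech^2z_j.
\]
Consider the nonempty open set
\[
\Omega_R:=\{z_1>R,\ z_2-z_1>R,\ z_3<-R,\ z_4-z_3<-R,\ S<1+1/R\}.
\]
The following estimates hold uniformly on its closure as $R\to\infty$. The pair $(a,b)$ is bounded, and $S=1+(a-1)^2+b^2+o(1)$. Hence $(a,b)\to(1,0)$ and $f-y\to(-1,1,1,-1)$. Moreover, $\sech^2z_2\le4e^{-2R}\sech^2z_1$, and similarly for $z_4$ and $z_3$. Therefore
\[
(\dot z_1,\dot z_2)=\bigl((15,30)+o(1)\bigr)\sech^2z_1,\qquad(\dot z_3,\dot z_4)=-\bigl((15,30)+o(1)\bigr)\sech^2z_3.
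\]
Since $S$ does not increase, $\Omega_R$ is forward invariant for large $R$. On it, $f_2>f_1$ and $f_4<f_3$, which forces $S\ge1$.
\end{proof}

\end{document}
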